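# A short proof of uniqueness for convolutive canonical polyadic and block term decompositions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sørensen, Van Eeghem and De Lathauwer showed that a convolutive canonical polyadic decomposition (CPD) or block term decomposition (BTD) is unique if three matrices have full column rank: the mixing matrix, the source matrix extended by one delay, and a matrix built from compound matrices of the channel factors. Their derivation rests on a uniqueness lemma for block-Toeplitz factorizations and on uniqueness theorems for coupled tensor decompositions. We give a short proof, under the same hypotheses, that invokes none of these results. It consists of a dimension count, one shift identity and the Binet–Cauchy formula. The temporally smoothed conditions and the reduction of the noiseless problem to an eigenvalue decomposition follow from the same identities.**

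***Index Terms*—tensor, canonical polyadic decomposition, block term decomposition, block-Toeplitz matrix, compound matrix, blind deconvolution, uniqueness.**

## I. Introduction

Let $R$ sources pass through channels with $L$ taps. Then $K$ snapshots of the $Q$ outputs form the matrix

$$\mathbf X=\mathbf M^{(1)}\mathbf S^{(1)T}+\cdots+\mathbf M^{(L)}\mathbf S^{(L)T}=\mathbf M\mathbf S^T\in\mathbb C^{Q\times K}. \tag{1}$$

Here $\mathbf M=[\mathbf M^{(1)},\dots,\mathbf M^{(L)}]$ collects the taps $\mathbf M^{(l)}\in\mathbb C^{Q\times R}$, and the block-Toeplitz matrix $\mathbf S=[\mathbf S^{(1)},\dots,\mathbf S^{(L)}]$ collects the delayed sources $\mathbf S^{(l)}\in\mathbb C^{K\times R}$. We ask when $\mathbf X$ determines both factors if the channels have low-rank structure.

Subspace methods for deconvolution exploit the shift structure of (1), through shifted copies of a noise subspace [2]–[4] or through intersections of shifted row spaces [5]. Under rank conditions they reduce (1) to an instantaneous mixture. For instantaneous mixtures, Jiang and Sidiropoulos [6] and De Lathauwer [7] obtained CPD uniqueness from a rank condition on products of $2\times2$ minors. Domanov and De Lathauwer [8] shortened the proof by means of compound matrices. Block terms were treated in [9], and coupled decompositions in [10], [11].

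Sørensen, Van Eeghem and De Lathauwer [1], building on [12], [13], joined these two lines of work. Their main results are Proposition III.1 (CPD) and Proposition IV.1 (BTD) of [1]. To obtain them, they deconvolve by a lemma quoted from [3], [4], arrange the result in tensors, and apply the uniqueness theorems of [10], [11].

Our contribution is a direct and complete proof of both propositions. We compare two factorizations of $\mathbf X$ only once, through a single change of basis. The identity (8) below makes this change of basis block diagonal, and vanishing minors reduce its diagonal block to a scaled permutation. No noise subspace, intermediate tensor or simultaneous diagonalization enters the uniqueness proof. The passage from CPD to BTD costs one additional identity between monomials.

The statements and the order of the argument, deconvolution before separation, are those of [1]. The use of shifts goes back to [2]–[5]. The use of minors in Section III-B is the argument of [6] in the form given in [8], applied to all taps at once, and testing the rank of a combination of block terms is the idea of [9]. We have not been able to compare Step 2 below with the treatment of the Toeplitz lemma in [12], [13], and we claim no priority for that step on its own.

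Section II fixes the definitions. Section III contains the proof. Section IV covers the array processing models of [1], temporal smoothing and computation. Section V concludes.

*Notation:* The Kronecker and the columnwise Kronecker (Khatri–Rao) products are written $\otimes$ and $\odot$. Deleting the first row of $\mathbf A$ gives $\overline{\mathbf A}$, and deleting the last row gives $\underline{\mathbf A}$. Submatrices are indexed as in Matlab, $\mathbf 1_P$ is the all-ones vector, and $\dagger$ denotes the pseudo-inverse. A square matrix is *monomial* if each row and each column has exactly one nonzero entry.

## II. Algebraic Prerequisites

### A. Block-Toeplitz matrices

Let the columns of $\mathbf U\in\mathbb C^{(K+L-1)\times R}$ be the source sequences. Then $\mathbf S^{(l)}=\mathbf U(L-l+1:L-l+K,\,:)$, and we write $\mathbf S=T_L(\mathbf U)$. Every row of $\mathbf U$ occurs in $\mathbf S$, and $T_L(\mathbf U\mathbf G)=T_L(\mathbf U)(\mathbf I_L\otimes\mathbf G)$. Consecutive blocks overlap:

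$$\underline{\mathbf S}^{(l)}=\overline{\mathbf S}^{(l+1)},\qquad 1\le l<L. \tag{2}$$

Hence the source matrix with one more delay, which is the matrix (18) of [1], can be read in two ways:

$$\mathbf H:=T_{L+1}(\mathbf U)=\big[\,\overline{\mathbf S},\ \underline{\mathbf S}^{(L)}\big]=\big[\,\overline{\mathbf S}^{(1)},\ \underline{\mathbf S}\,\big]\in\mathbb C^{(K-1)\times(L+1)R}. \tag{3}$$

### B. Compound matrices

The compound matrix $C_k(\mathbf A)$ holds the $k\times k$ minors of $\mathbf A$, with index sets in lexicographic order. It is empty if there are no such minors. The Binet–Cauchy formula states that $C_k(\mathbf A\mathbf B)=C_k(\mathbf A)C_k(\mathbf B)$ [14].

For a vector $\mathbf d$, let $\mathbf d^{[k]}$ list the products $d_{i_1}\cdots d_{i_k}$ with $i_1<\dots<i_k$. Then $C_k(\mathbf A\operatorname{Diag}(\mathbf d)\mathbf B^T)=C_k(\mathbf A)\operatorname{Diag}(\mathbf d^{[k]})C_k(\mathbf B)^T$. Reading this matrix row by row, we see that the $k\times k$ minors of $\mathbf A\operatorname{Diag}(\mathbf d)\mathbf B^T$ are the entries of

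$$\big(C_k(\mathbf A)\odot C_k(\mathbf B)\big)\,\mathbf d^{[k]} \tag{4}$$

(cf. [8, Lemma 2.7]).

### C. Uniqueness

An *alternative factorization* is an equality $\mathbf X=\widehat{\mathbf M}\widehat{\mathbf S}^T$ with $\widehat{\mathbf S}=T_L(\widehat{\mathbf U})$ and $\widehat R\le R$ sources. Its factors are not assumed to have full rank. We will show that it satisfies

$$\widehat R=R,\qquad \widehat{\mathbf U}=\mathbf U\mathbf W^{-T},\qquad \widehat{\mathbf M}^{(l)}=\mathbf M^{(l)}\mathbf W\quad(1\le l\le L) \tag{5}$$

for a nonsingular $\mathbf W\in\mathbb C^{R\times R}$.

A convolutive CPD or BTD is *unique* if (5) holds with a monomial $\mathbf W$ for every alternative factorization whose channels have the same type of low-rank structure. In other words, the number of sources is minimal, and the sources can only be reordered and scaled, with the inverse scaling applied to their channels. This determines the low-rank terms. A term $\mathbf A\mathbf B^T$ whose factors have full column rank in turn determines them up to the usual change to $\mathbf A\mathbf T$ and $\mathbf B\mathbf T^{-T}$.

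## III. Uniqueness of the convolutive decompositions

### A. Deconvolution is a shift identity

Assume that

$$\mathbf H\ \text{ and }\ \mathbf M\ \text{ have full column rank}, \tag{6}$$

and consider an alternative factorization of $\mathbf X$.

*Step 1: Count dimensions.* Since $\overline{\mathbf S}$ is a submatrix of $\mathbf H$ made of whole columns, $\mathbf S$ has full column rank. Thus $\operatorname{range}(\mathbf X^T)=\operatorname{range}(\mathbf S)$ has dimension $LR$. This space lies in the span of the $L\widehat R\le LR$ columns of $\widehat{\mathbf S}$. So $\widehat R=R$, and there is a nonsingular $\mathbf F$ with

$$\widehat{\mathbf S}=\mathbf S\mathbf F,\qquad \mathbf M=\widehat{\mathbf M}\mathbf F^T. \tag{7}$$

The second equality follows by cancelling $\mathbf S^T$ in $\mathbf M\mathbf S^T=\widehat{\mathbf M}\mathbf F^T\mathbf S^T$.

*Step 2: Shift.* Write $\mathbf F=[\mathbf F_1,\dots,\mathbf F_L]$, so that $\widehat{\mathbf S}^{(l)}=\mathbf S\mathbf F_l$. Relation (2) for $\widehat{\mathbf S}$ says that $\underline{\mathbf S}\mathbf F_l=\overline{\mathbf S}\mathbf F_{l+1}$. By (3), this is

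$$\mathbf H\begin{bmatrix}\mathbf 0\\ \mathbf F_l\end{bmatrix}=\mathbf H\begin{bmatrix}\mathbf F_{l+1}\\ \mathbf 0\end{bmatrix},\qquad 1\le l<L, \tag{8}$$

where the zero blocks have $R$ rows. Cancel $\mathbf H$, and view each $\mathbf F_l$ as a stack of $L$ blocks of $R$ rows. Then $\mathbf F_{l+1}$ is $\mathbf F_l$ moved down by one block, with a zero block entering at the top, and *the block that leaves at the bottom is zero*.

During the $L-1$ moves from $\mathbf F_1$ to $\mathbf F_L$, every block of $\mathbf F_1$ leaves except the top one, which we call $\mathbf G$. So all other blocks are zero, and $\mathbf F=\mathbf I_L\otimes\mathbf G$. Substitution in (7) gives (5) with $\mathbf W=\mathbf G^{-T}$.

It remains to show that low-rank structure forces $\mathbf W$ to be monomial.

### B. Convolutive CPD

Let $\mathbf M^{(l)}=\mathbf A^{(l)}\odot\mathbf B^{(l)}$ with $\mathbf A^{(l)}\in\mathbb C^{I\times R}$ and $\mathbf B^{(l)}\in\mathbb C^{J\times R}$, and let the alternative taps be Khatri–Rao products of the same format. Assume (6), and assume that

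$$\mathbf Z=\begin{bmatrix}C_2(\mathbf A^{(1)})\odot C_2(\mathbf B^{(1)})\\ \vdots\\ C_2(\mathbf A^{(L)})\odot C_2(\mathbf B^{(L)})\end{bmatrix} \tag{9}$$

has full column rank.

Take a column $\mathbf w$ of $\mathbf W$. The vector $\mathbf M^{(l)}\mathbf w$ lists the entries of $\mathbf A^{(l)}\operatorname{Diag}(\mathbf w)\mathbf B^{(l)T}$ row by row. By (5) it is also a column of $\widehat{\mathbf M}^{(l)}$, so this matrix has rank at most one for every $l$. By (4), $\mathbf Z\mathbf w^{[2]}=\mathbf 0$, and therefore $w_iw_j=0$ for all $i\ne j$. A nonsingular matrix with at most one nonzero entry in each column is monomial. This proves the main result of [1].

**Proposition III.1** ([1, Proposition III.1]). *Let $\mathbf X$ be given by* (1)*, with $\mathbf S$ block-Toeplitz and $\mathbf M^{(l)}=\mathbf A^{(l)}\odot\mathbf B^{(l)}$ for $1\le l\le L$. If*

$$\begin{cases}\mathbf H\text{ in (3) has full column rank,}\\ \mathbf M\text{ in (1) has full column rank,}\\ \mathbf Z\text{ in (9) has full column rank,}\end{cases}$$

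*then the convolutive CPD of $\mathbf X$ is unique.*

### C. Convolutive BTD

We treat all block term models of [1] together. Let $\mathbf h_r\in\mathbb C^{QL}$ be the impulse response of source $r$, obtained by stacking the $r$th columns of $\mathbf M^{(1)},\dots,\mathbf M^{(L)}$. Fix linear maps $E_n:\mathbb C^{QL}\to\mathbb C^{I_n\times J_n}$, $1\le n\le N$. In the applications they simply arrange entries in matrices. The model is

$$E_n(\mathbf h_r)=\mathbf A^{(r,n)}\mathbf B^{(r,n)T},\qquad \mathbf A^{(r,n)}\in\mathbb C^{I_n\times P},\quad \mathbf B^{(r,n)}\in\mathbb C^{J_n\times P}. \tag{10}$$

Of the alternative responses we require only that $\operatorname{rank}E_n(\widehat{\mathbf h}_r)\le P$. With $\mathbf A^{(n)}=[\mathbf A^{(1,n)},\dots,\mathbf A^{(R,n)}]$ and $\mathbf B^{(n)}$ defined likewise, put

$$\mathbf Z_P=\begin{bmatrix}C_{P+1}(\mathbf A^{(1)})\odot C_{P+1}(\mathbf B^{(1)})\\ \vdots\\ C_{P+1}(\mathbf A^{(N)})\odot C_{P+1}(\mathbf B^{(N)})\end{bmatrix}\mathbf P_{\rm BTD}. \tag{11}$$

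Here $\mathbf P_{\rm BTD}$ is the matrix (11) of [1]. Its rows are indexed by the tuples $1\le i_1<\dots<i_{P+1}\le RP$, and its columns by the nonconstant tuples $1\le j_1\le\dots\le j_{P+1}\le R$, both in lexicographic order. An entry is $1$ if $\lceil i_t/P\rceil=j_t$ for all $t$, and $0$ otherwise.

For $\mathbf w\in\mathbb C^R$, let $\boldsymbol\mu(\mathbf w)$ list the products $w_{j_1}\cdots w_{j_{P+1}}$ over the nonconstant tuples. Entry $i$ of $\mathbf w\otimes\mathbf 1_P$ is $w_{\lceil i/P\rceil}$, and $P+1$ distinct indices $i$ cannot all have the same value of $\lceil i/P\rceil$. Hence $(\mathbf w\otimes\mathbf 1_P)^{[P+1]}=\mathbf P_{\rm BTD}\,\boldsymbol\mu(\mathbf w)$. Since $E_n(\sum_r w_r\mathbf h_r)=\mathbf A^{(n)}\operatorname{Diag}(\mathbf w\otimes\mathbf 1_P)\mathbf B^{(n)T}$, formula (4) shows that

$$\mathbf Z_P\,\boldsymbol\mu(\mathbf w)\ \text{ lists the minors of order } P+1 \text{ of }\ E_n\Big(\sum_r w_r\mathbf h_r\Big),\quad 1\le n\le N. \tag{12}$$

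Assume (6), and assume that $\mathbf Z_P$ has full column rank. If $\mathbf w$ is a column of $\mathbf W$, then $\sum_r w_r\mathbf h_r$ is an alternative response by (5), so the minors in (12) vanish. Thus $\boldsymbol\mu(\mathbf w)=\mathbf 0$, and in particular $w_i^Pw_j=0$ for all $i\neq j$. As before, $\mathbf W$ is monomial. We have proved the following.

**Proposition III.2.** *Let $\mathbf X$ be given by* (1)*, with $\mathbf S$ block-Toeplitz and channels satisfying* (10)*. If*

$$\begin{cases}\mathbf H\text{ in (3) has full column rank,}\\ \mathbf M\text{ in (1) has full column rank,}\\ \mathbf Z_P\text{ in (11) has full column rank,}\end{cases}$$

*then the convolutive BTD of $\mathbf X$ is unique.*

## IV. Applications in array processing

### A. Data models

Each model of [1] corresponds to a choice of the maps $E_n$.

*1) Low-rank taps:* Take $N=L$, and let $E_l$ reshape the $l$th tap into an $I\times J$ matrix. This is the model of [1, Section III-C]. For $P=1$, the matrix $\mathbf P_{\rm BTD}$ is the identity and we recover Proposition III.1.

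*2) Multipath channels:* Suppose that the $r$th column of $\mathbf M^{(l)}$ is $\sum_{p=1}^P\mathbf a^{(p,r)}\otimes\mathbf b_l^{(p,r)}$, with $\mathbf a^{(p,r)}\in\mathbb C^I$ and $\mathbf b_l^{(p,r)}\in\mathbb C^J$. Take $N=1$, and let $E_1$ place the $L$ reshaped taps side by side:

$$E_1(\mathbf h_r)=\sum_{p=1}^P\mathbf a^{(p,r)}\big[\mathbf b_1^{(p,r)T},\dots,\mathbf b_L^{(p,r)T}\big]\in\mathbb C^{I\times JL}.$$

Then (11) is the matrix (41) of [1], and Proposition III.2 is exactly [1, Proposition IV.1].

*3) Widely separated arrays:* Take $P=1$, and let $E_n$ collect the $L$ taps at the $I_n$ sensors of array $n$ in an $I_n\times L$ matrix. Then (11) is the matrix (51) of [1], and we obtain condition (50) of that paper.

### B. Temporal smoothing

Let $1\le m<K$. Form $\mathbf X_m$ with block rows $\mathbf X(:,\,i:K-m+i)$ and $\mathbf M_m$ with block rows $[\mathbf 0_{Q\times(m-i)R},\ \mathbf M,\ \mathbf 0_{Q\times(i-1)R}]$, for $i=1,\dots,m$. Then

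$$\mathbf X_m=\mathbf M_m\,T_{L+m-1}(\mathbf U)^T,$$

and every alternative factorization of $\mathbf X$ gives one of $\mathbf X_m$ in the same way.

If $T_{L+m}(\mathbf U)$ and $\mathbf M_m$ have full column rank, Section III-A applies to $\mathbf X_m$ with $L+m-1$ taps. It gives $\widehat R=R$, $\widehat{\mathbf U}=\mathbf U\mathbf W^{-T}$ and $\widehat{\mathbf M}_m=\mathbf M_m(\mathbf I_{L+m-1}\otimes\mathbf W)$. The last block row of this equality completes (5). Sections III-B and III-C used (6) only through (5), so we obtain the following statement, which includes condition (45) of [1].

**Proposition IV.1.** *Propositions III.1 and III.2 remain true if the hypotheses on $\mathbf H$ and $\mathbf M$ are replaced by the hypothesis that $T_{L+m}(\mathbf U)$ and $\mathbf M_m$ have full column rank for some $m$.*

### C. Algebraic computation

It is also shown in [1] that, for exact data, the decomposition can be computed algebraically. We derive this under the hypotheses of Proposition III.2, with $L$, $P$ and the maps $E_n$ known. The separation step is the method of [7], [11], phrased in terms of polynomials as in [15].

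*Step 1: Deconvolve.* The argument following (8) does not depend on the number of columns of $\mathbf F_l$. With one column, it shows that the solutions $\mathbf u$ of the linear condition $\operatorname{range}(T_L(\mathbf u))\subseteq\operatorname{range}(\mathbf X^T)$ are exactly the vectors in $\operatorname{range}(\mathbf U)$. Let $\widehat{\mathbf U}$ be a basis of the solution space, and set $\widehat{\mathbf M}=\mathbf X(T_L(\widehat{\mathbf U})^T)^\dagger$. Then (5) holds with an unknown nonsingular $\mathbf W$. Write $\mathbf V=\mathbf W^{-1}=[\mathbf v_1,\dots,\mathbf v_R]$.

*Step 2: Separate.* The minors of order $P+1$ of the matrices $E_n(\sum_r y_r\widehat{\mathbf h}_r)$ are known homogeneous polynomials of degree $P+1$ in $\mathbf y$. Put $\mathbf w=\mathbf W\mathbf y$. By (12) and the rank of $\mathbf Z_P$, these polynomials span the same space as the monomials of degree $P+1$ in $\mathbf w$ other than $w_1^{P+1},\dots,w_R^{P+1}$. Evaluation at $\mathbf y=\mathbf v_r$ reads off the coefficient of $w_r^{P+1}$. Hence the linear functionals on homogeneous polynomials of degree $P+1$ that annihilate all the minors are exactly the maps $f\mapsto\sum_r\lambda_rf(\mathbf v_r)$. They are found by solving a linear system.

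Choose two generic such functionals, with coefficients $\lambda_r$ and $\lambda_r'$, and a generic linear form $\alpha$. Their values on the polynomials $y_iy_j\,\alpha(\mathbf y)^{P-1}$ form the matrices

$$\boldsymbol\Phi=\mathbf V\operatorname{Diag}\big(\lambda_r\alpha(\mathbf v_r)^{P-1}\big)\mathbf V^T,\qquad \boldsymbol\Phi'=\mathbf V\operatorname{Diag}\big(\lambda'_r\alpha(\mathbf v_r)^{P-1}\big)\mathbf V^T.$$

The pencil $(\boldsymbol\Phi,\boldsymbol\Phi')$ is solved as in [16]. The matrix $\boldsymbol\Phi'$ is nonsingular, and $\boldsymbol\Phi\boldsymbol\Phi'^{-1}=\mathbf V\operatorname{Diag}(\lambda_r/\lambda'_r)\mathbf V^{-1}$ has distinct eigenvalues. Its eigenvectors give $\mathbf V$ up to the order and scale of the columns. Finally, $\mathbf M^{(l)}=\widehat{\mathbf M}^{(l)}\mathbf V$ and $\mathbf U=\widehat{\mathbf U}\mathbf V^{-T}$.

## V. Conclusion

Each of the three rank hypotheses in [1] accounts for one step of the proof. The rank of $\mathbf M$, together with that of $\mathbf S$, makes two factorizations differ by a change of basis. The rank of $\mathbf H$ makes that change of basis equal to $\mathbf I_L\otimes\mathbf G$. The rank of $\mathbf Z$ or $\mathbf Z_P$ makes $\mathbf G$ monomial. Beyond elementary linear algebra, only the Binet–Cauchy formula is needed.
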